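# A PRIORI NETWORKS OF LINEAR SIZE FOR ROUTING WITH STOCHASTIC DEMAND

Claude

*Autonomous unpublished manuscript*

A vehicle serves $n$ customers in an arbitrary symmetric metric. Their demands are independent, are positive with probability at least $p$, and become known before the vehicle leaves the depot. For unlimited capacity, we prove that there is a fixed network of $2^{O(1/\varepsilon^2)}n/p$ edges such that optimal routing inside the network has expected length at most $1+\varepsilon$ times that of unrestricted re-optimization. The order $n/p$ is best possible, and independence cannot be dropped. A fixed sequence of customers, by contrast, can lose a factor arbitrarily close to 2. For integer capacity $Q$ and integer demands of at most $Q$, we obtain the same guarantee with $2^{O(1/\varepsilon)}Q^{12}n/p$ edges, with or without split deliveries. These are existence results; we do not construct the networks in polynomial time.

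---

Bertsimas (1992) asked whether a carrier can commit to a routing structure before it sees the demand and still do essentially as well as one that re-optimizes every day. His structure was a single sequence of all the customers. For identically distributed demands at random points of a square, he obtained a positive answer when travel to and from the depot dominates the cost. He conjectured the same for large capacities, where the problem becomes the probabilistic traveling salesman problem of Jaillet (1988). His guarantees for general distances and nonidentical demands were much weaker.

With general distances a single sequence is not enough, as we show in Section 2. We therefore look for a different commitment that is enough, with no assumption on where the customers are.

### Strategy c

Under Strategy **a** of Bertsimas the vehicle follows the whole sequence, and under Strategy **b** it skips customers without demand. Under Strategy **c** the operator fixes an *a priori network*, that is, a set of permitted legs between locations. Once the demand is known, the vehicle takes the best route that uses only these legs. Drivers thus work from a fixed repertoire of legs, and the daily optimization takes place on a sparse graph.

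If every customer has demand with probability $p$, Strategy **b** typically jumps about $1/p$ positions, so it draws most of its legs from about $n/p$ pairs. Our main result (Theorem 1) says that for unlimited capacity and independent demands, a repertoire of this same order comes within $1+\varepsilon$ of re-optimization in every metric.

Theorem 2 gives the same conclusion for every fixed capacity. With split deliveries, a corollary covers all capacities when either the radial cost or the touring cost dominates. These are the analogues, for arbitrary metrics, of the three cases in Theorem 5 of Bertsimas.

Such a network need not approximate the distances. In the metric of a balanced complete bipartite graph, preserving all distances within a factor below 3 takes about $n^2/4$ edges. Our proof takes another route. It splits the tour into subproblems, each governed by a bounded range of lengths. It then shows that the optimal solutions of a subproblem, over all demand patterns, lie in a small family of sparse graphs. Finally, it uses independence to replace the family by one of its members.

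### Brief Literature Review

For unlimited capacity, the analysis of Shmoys and Talwar (2008) gives a sequence within a factor 3 of re-optimization. Experiments of Bowler, Fink and Ball (2003) indicate a gap even for random points in the plane. For the capacitated model in which all customers are visited, Gupta, Nagarajan and Ravi (2012) obtained constant factors for nonidentical demands. Zhao and Xiao (2026) showed that in this model the exact worst case factors for a fixed order are 2 with split deliveries and 3 without.

In the plane, spanners of linear size preserve all distances within $1+\varepsilon$ (see Althöfer et al. 1993), so the content of our theorems lies in general metrics. Goemans and Vondrák (2006) cover the minimum spanning tree of a random subgraph by a nearly linear number of fixed edges. The closest result for tours is that of Vondrák (2007). In a model where failed vertices or edges cannot be traversed, he obtains any integer factor $c\ge3$ with $n^{1+2/c}$ edges, up to logarithms and powers of $1/p$.

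For matchings, nearly lossless sparse subgraphs are known (Azarmehr et al. 2024; Behnezhad 2026; arXiv:2612.26918). Tours add a global connectivity constraint that couples all length scales. We know of no earlier guarantee of $1+\varepsilon$ for tours with a linear number of edges in general metrics.

Several of our tools are borrowed.

- Proposition 2 follows the fingerprint method of Kleitman and Winston (1982), in the hard-core form of Campos and Samotij (2024).
- The rank argument in Proposition 8 is due to Bodlaender et al. (2015).
- Attaching customers to a random sample comes from Shmoys and Talwar.
- Portals, patching and the removal of dense regions follow Arora (1998) and Bartal, Gottlieb and Krauthgamer (2016).

Short lists of sparse graphs, one of which contains an optimal tour of a single given instance, are also used in exact algorithms (arXiv:2612.29550).

Section 1 fixes notation and Section 2 gives lower bounds. Section 3 proves a general selection principle, which Sections 4 and 5 apply to the uncapacitated and capacitated problems. Section 6 discusses what remains open.

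## 1. FORMAL DEFINITION AND NOTATION

The nodes are the depot $0$ and the customers $1,\dots,n$. The distances $d(i,j)$ are symmetric, are positive for $i\ne j$, and satisfy the triangle inequality. We write $d(i,X)$ for the distance from $i$ to a set $X$, and $d(G)$ for the total length of a multigraph $G$.

The demands $D_i\in\{0,\dots,Q\}$ are independent, with arbitrary distributions. Customer $i$ is *active* if $D_i>0$, which has probability $p_i\ge p>0$. The set of active customers is $A$.

A trip starts and ends at the depot and collects an integer amount at each stop, at most $Q$ in total. In the *split* version a customer may be served at several stops, and in the *unsplit* version at only one. In either version, $R_{VRP}$ is the least total length of trips that collect all the demand. For unlimited capacity the corresponding quantity is $R_{TSP}$, the length of a shortest tour through $A\cup\{0\}$.

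A *network* $W$ is a connected graph on all the nodes, in which edge $ij$ has length $d(i,j)$. Its number of edges is $|W|$. We define $R^W_{VRP}$ and $R^W_{TSP}$ as above, using the shortest path distances of $W$. In particular, the vehicle may pass a customer without serving it.

All constants in $O(\cdot)$ are absolute. We break ties between multisets of equal cost by comparing their multiplicity vectors lexicographically. Adding the same multiset to both sides preserves this comparison.

## 2. LOWER BOUNDS

The following examples show what can be hoped for. In all of them the capacity is unlimited.

**Proposition 1.**

*(a) For all $p\in(0,1)$ and $\gamma>0$, there is an instance with all $p_i=p$ in which every sequence has expected length at least $(2-2p-\gamma)E[R_{TSP}]$ under Strategy **b**.*

*(b) If $pn\ge6$, there is an instance with all $p_i=p$ in which $E[R^W_{TSP}]\le\frac32E[R_{TSP}]$ implies $|W|\ge n/(4p)$.*

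*(c) If dependent demands are allowed, there are instances with all $p_i=1/2$ in which every network with $o(n\log n)$ edges has $E[R^W_{TSP}]\ge(\frac43-o(1))E[R_{TSP}]$.*

**Proof.** Given a graph $G$ on the customers, let the distance be 1 along edges of $G$ and to the depot, and 2 otherwise. A tour then has length $2|A|$ minus the number of its legs that are edges of $G$. Also, $R^W_{TSP}$ is at least $2|A|$ minus the number of edges of $G\cap W$ inside $A$.

(a) For every integer $g$, there is a graph $G$ with girth above $2g$ and no independent set larger than $n/g$ (Erdős 1959). Partition $A$ into as few paths of $G$ as possible. Taking one end of each path gives an independent set, so $E[R_{TSP}]\le pn+n/g$.

Cut a given sequence into blocks of $g$ customers. Two consecutive blocks induce a forest, so at most $2n$ edges of $G$ join customers at most $g$ positions apart. A realized tour has at most $n/g$ legs that jump further. Its expected length is therefore at least $2pn-2p^2n-n/g$. Let $g$ grow.

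(b) Let $G$ be complete. Then $E[R_{TSP}]\le pn+1$ and $E[R^W_{TSP}]\ge2pn-p^2|W|$.

(c) Let $G$ be the cube $\{0,1\}^s$, so that $n=2^s$. Choose a coordinate $j$ and a parity uniformly at random. Let $A$ consist of the points $x$ for which $\sum_{l\ne j}x_l$ has that parity. Then $|A|=n/2$ and $A$ induces a perfect matching, so $R_{TSP}=3n/4$. Each edge of $G$ lies inside $A$ with probability $1/(2s)$. Hence $E[R^W_{TSP}]\ge n-|W|/(2s)$. ∎

## 3. SELECTING LINKS BEFORE THE DEMAND IS KNOWN

In this section $\mathcal L$ is a finite set whose elements we call *links*.

### 3.1. A Small Family of Sparse Sets

**Proposition 2.** *Let $\mathcal F$ be a nonempty family of subsets of $\mathcal L$, closed under taking subsets. Let $0<a_e\le1/2$ for $e\in\mathcal L$, put $a(T)=\prod_{e\in T}a_e$, and suppose that*
$$\sum_{T\in\mathcal F}2^{|T|}a(T)\le\exp(h).$$
*Let $\mathcal T=\{T\in\mathcal F:|T|\le2h\}$. There are sets $C(T)\subseteq\mathcal L$, for $T\in\mathcal T$, such that $\sum_{e\in C(T)}a_e\le4h$ and every $M\in\mathcal F$ satisfies $T\subseteq M\subseteq C(T)$ for some $T\in\mathcal T$.*

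**Proof.** Let $\Phi(T)$ be the sum of $a(T')$ over all $T'$ disjoint from $T$ with $T\cup T'\in\mathcal F$. Then $\Phi(T)\ge1$ for $T\in\mathcal F$. Define
$$C(T)=T\cup\{e\notin T:\Phi(T\cup\{e\})>\Phi(T)/2\}.$$

Given $M\in\mathcal F$, take a maximal $T\subseteq M$ with $\Phi(T)\le2^{-|T|}\exp(h)$. The empty set satisfies this inequality, so $T$ exists. Since $\Phi(T)\ge1$, we have $|T|\le h/\ln2\le2h$. Maximality gives $M\subseteq C(T)$.

Now fix $T\in\mathcal T$. Among the sets in the definition of $\Phi(T)$, draw $T'$ with probability $a(T')/\Phi(T)$. Each such $T'$ belongs to $\mathcal F$, so Jensen's inequality gives
$$2^{E|T'|}\le E[2^{|T'|}]\le\exp(h).$$
A link $e\in C(T)\setminus T$ lies in $T'$ with probability $a_e\Phi(T\cup\{e\})/\Phi(T)>a_e/2$. The weights of these links thus sum to at most $2h/\ln2\le3h$. The links of $T$ add at most $h$. ∎

### 3.2. From the Family to a Single Set

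Let $\xi=(\xi_i)$ be independent, finitely valued random variables, one for each node. Call $i$ active if $\xi_i\ne0$, and let $p_i$ be the probability of this event. Let $P$ be a nonempty set of nodes with $p_i\ge p$, and put $w=\sum_{i\in P}p_i$. Each link has one or two *ends* in $P$.

**Proposition 3.** *Suppose that for every $\xi$ we are given a set $M(\xi)\subseteq\mathcal L$, a number $g(\xi)$, and numbers $f_C(\xi)$ for all $C\subseteq\mathcal L$, with the following properties.*

1. *All ends of $M(\xi)$ are active, and $f_C(\xi)\le g(\xi)$ whenever $M(\xi)\subseteq C$.*
2. *Changing $\xi_i$ alone changes each $f_C$ by at most $c_i\le1$.*
3. *Let $\mathcal F$ consist of all subsets of the sets $M(\xi)$. For some $b\ge1$ and all $t$ and $U\subseteq P$, at most $b^t$ members of $\mathcal F$ have $t$ links and set of ends $U$.*

*Then for every $\eta\in(0,1]$ there is a fixed set $C$ of $O(b^2\eta^{-4}|P|/p)$ links with*
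$$E[f_C]\le E[g]+\eta(w+\sigma),\qquad\text{where }\sigma=\sum_ip_ic_i^2 .$$

**Proof.** For $i\in P$ put $q_i=\max(p_i,w/|P|)$. Then $q_i\le1$ and $\sum q_i\le2w$. Let $\pi(T)$ be the product of $q_i$ over the distinct ends of $T$. Set
$$\theta=\frac{\eta^4}{2000\,b},\qquad\lambda=\frac{\theta^2}{b},\qquad h=4\theta w .$$
For $U\neq\emptyset$, property 3 bounds the sum of $\lambda^{|T|}$ over the members with set of ends $U$ by $\sum_{t\ge|U|/2}\theta^{2t}\le(2\theta)^{|U|}$. Hence
$$\sum_{T\in\mathcal F}\lambda^{|T|}\pi(T)\le\prod_{i\in P}(1+2\theta q_i)\le\exp(h).\tag{1}$$

Since $\prod_{e\in T}\pi(\{e\})\le\pi(T)$, Proposition 2 applies with $a_e=\lambda\pi(\{e\})/2$. We have $a_e\ge\lambda w^2/(2|P|^2)$ and $w\ge p|P|$. Thus every $C(T)$ has at most $32b|P|/(\theta p)$ links, as required. It remains to bound
$$\mu=\min_{T\in\mathcal T}E[f_{C(T)}].$$

Fix $C$ and reveal the variables one at a time. The $i$th martingale difference of $f_C$ has absolute value at most $c_i$. Its conditional variance is at most $p_ic_i^2$, because $\xi_i=0$ with probability $1-p_i$. The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ gives
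$$E\big[\exp(\eta(E[f_C]-f_C))\big]\le\exp(\eta^2\sigma).\tag{2}$$

By property 1 and Proposition 2, for every $\xi$,
$$\exp(\eta(\mu-g(\xi)))\le\sum_{T\in\mathcal T}\mathbf 1\{\text{all ends of }T\text{ are active}\}\exp\big(\eta(E[f_{C(T)}]-f_{C(T)}(\xi))\big).$$
In the argument of $f_{C(T)}$, replace the variables at the ends of $T$ by independent copies. This changes its value by at most $4h$ and makes it independent of the indicator. By (2), the term of $T$ therefore has expectation at most $\pi(T)\exp(4\eta h+\eta^2\sigma)$.

By (1), $\sum_{T\in\mathcal T}\pi(T)\le\lambda^{-2h}\exp(h)$. Jensen's inequality now yields
$$\mu-E[g]\le\eta\sigma+4h+\frac{h(1+2\ln(1/\lambda))}{\eta}.$$
Finally, $\ln(1/\lambda)\le3\ln(1/\theta)\le3/\sqrt\theta$. The last two terms are thus at most $44\sqrt\theta\,w/\eta\le\eta w$. ∎

## 4. THE UNCAPACITATED CASE

Proposition 3 cannot be applied directly to the whole tour. Its error is measured in units of the largest influence of a single customer, which may far exceed the length of a typical leg. We therefore first separate the length scales.

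Throughout this section $\varepsilon$ is below a sufficiently small absolute constant, and
$$\mathrm{OPT}=E[R_{TSP}],\qquad\Lambda=\mathrm{OPT}/\varepsilon,\qquad m=\lceil\varepsilon^{-2}\rceil .$$

### 4.1. Anchors and Nets

Given a set $S$ of nodes containing the depot, put $\ell_i=d(i,S)$. Call a pair $ij$ *short* if $d(i,j)<\max(\ell_i,\ell_j)$. Let $\tau$ be a shortest tour through $A\cup S$.

**Proposition 4.** *There is a fixed set $S\ni0$ such that $E[d(\tau)]\le(1+8\varepsilon)\mathrm{OPT}$, $\sum_ip_i\ell_i\le4\Lambda$, and there are at most $4n/(\varepsilon p)$ short pairs.*

**Proof.** Put each customer $i$ into $S$ with probability $\varepsilon p_i$, independently of everything else. Let $z_i$ be the expected distance from $i$ to $(A\cup\{0\})\setminus\{i\}$. Every active customer has a successor on the optimal tour, so independence gives $\sum p_iz_i\le\mathrm{OPT}$. Inserting the points of $S$ by round trips shows that the nonnegative quantity $d(\tau)-R_{TSP}$ has mean at most $2\varepsilon\,\mathrm{OPT}$.

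The successor argument, applied to $S$, bounds $\sum\varepsilon p_iE[\ell_i]$ by the expected length of a shortest tour through $S$. This is at most OPT, since $S$ is stochastically smaller than $A\cup\{0\}$.

For each $i$, list the other nodes by distance from $i$. The expected number that precede the first member of $S$ is at most $1/(\varepsilon p)$.

By Markov's inequality, each of the three assertions fails with probability at most $1/4$ over the choice of $S$. ∎

Fix this $S$. From now on we regard its nodes as always active and set $p_i=1$ for them.

We choose nested *nets* $N_j\subseteq S$ for all integers $j$. If $2^j$ is below the least distance between nodes, then $N_j=S$. Thereafter $N_{j+1}$ is a maximal subset of $N_j$ that contains $0$ and has pairwise distances above $2^{j+1}$. The *parent* of a point of $N_j$ is a nearest point of $N_{j+1}$, which lies within $2^{j+1}$. The *anchor* of a node is a nearest point of $S$.

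The edges to anchors and parents, with loops omitted, form a spanning tree that we call *the tree*. Let $i[j]\in N_j$ be the ancestor at level $j$ of the anchor of $i$. Then
$$\text{the tree path from }i\text{ to }i[j]\text{ has length at most }\ell_i+2^{j+1}.\tag{3}$$

A straight segment of length $2^k$ carries about $2^{k-j}$ points of $N_j$. The next proposition shows that any excess over this rate can be charged to a single budget shared by all scales.

**Proposition 5.** *There are numbers $\delta_l\ge0$, $l\in\mathbb Z$, with $\sum_l\delta_l=O(\mathrm{OPT})$ and the following property. If $X$ is any set of nodes, $j\le k$, and $\nu$ points of $N_j$ lie within $2^k$ of $X$, then*
$$2^{j-2}\nu\le2^{k+2}|X|+\sum_{l=j-2}^{k+1}\delta_l .$$

**Proof.** Embed the nodes isometrically in $\mathbb R^{n+1}$ with the maximum norm, by $i\mapsto d(i,\cdot)$. Draw a minimum spanning tree of $S$ with straight segments, and let $\Theta$ be the resulting connected set.

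Let $\Psi_l$ be the infimum of the sum of diameters over finite covers of $\Theta$ by sets of diameter at most $2^l$. It is nonincreasing in $l$. It is also at most the length of the spanning tree, which is at most $E[d(\tau)]$. Put $\delta_l=\Psi_l-\Psi_{l+1}$.

The inequality is trivial if $\nu\le1$. Otherwise take a cover admissible for $\Psi_{j-2}$, and let $z$ be one of the $\nu$ points. Since $\Theta$ is connected, the distance from $z$ takes every value in $[0,2^{j-2}]$ on $\Theta$. The sets that meet the ball of radius $2^{j-2}$ about $z$ therefore have diameters summing to at least $2^{j-2}$.

No set meets two of these $\nu$ balls. All sets that meet one lie within $2^{k+1}$ of $X$. Replacing them by the balls of radius $2^{k+1}$ about the points of $X$ gives
$$\Psi_{k+2}\le\Psi_{j-2}-2^{j-2}\nu+2^{k+2}|X|.\qquad∎$$

### 4.2. Bands and the Base Network

Choose a residue class modulo $m$, and call its members *bands*. A pair of nodes belongs to band $k$ if its distance lies in $(2^{k-m},2^k]$.

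The *portals* of band $k$ are the points of $N_{k-2m}$ and the customers with $2^{k-2m}<\ell_i\le2^k$. The *weight* of a portal $i$ is $p_i$.

Let $uv$ be a pair of band $k$ that is not short, so that $\ell_u,\ell_v\le2^k$. Put $u'=u$ if $\ell_u>2^{k-2m}$, and $u'=u[k-2m]$ otherwise. Define $v'$ likewise. We call $u'$ and $v'$ the portals of $uv$.

The *detour* of $uv$ follows the tree from $u$ to $u'$, takes the edge $u'v'$, and follows the tree to $v$. By (3), each tree part has length at most $3\cdot2^{k-2m}$. Hence the detour has length at most $(1+\varepsilon)d(u,v)$, and $0<d(u',v')\le2^{k+1}$.

For each band $k$ we make the following definitions.

- A portal is *crowded* if the portals within $2^{k+1}$ of it have total weight at least $16^m$.
- $X_k$ is a maximal set of crowded portals with pairwise distances above $2^{k+2}$.
- A node is *near* if it lies within $2^{k+5}$ of $X_k$.
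- $P_k$ is the set of near portals, and $w_k$ is their total weight.
- The *hubs* are the near points of $N_k$.
- $F_k$ is a maximal spanning forest of the graph that joins hubs at distance at most $2^{k+5}$.

The *base network* $W_0$ consists of the tree, the short pairs, the forests $F_k$, and, for each band $k$, all pairs of uncrowded portals at distance at most $2^{k+1}$.

**Proposition 6.** *For every choice of the residue class,*
$$|W_0|=O(16^mn/p),\qquad\sum_k|P_k|\le6n,$$
$$\sum_k2^kw_k=O(4^m\Lambda),\qquad\sum_k2^k|X_k|=O(4^{-m}\Lambda).$$

**Proof.** Call a portal of band $k$ *lasting* if it lies in $N_{k+6}$, and *transient* otherwise. The depot is always lasting. Each customer is a transient portal in at most three bands. Lasting portals of band $k$ are more than $2^{k+6}$ apart.

Every included pair of uncrowded portals therefore has a transient end, and that end has at most $16^m/p$ partners. In $F_k$, lasting hubs are not adjacent and each transient hub has at most one lasting neighbor. So $F_k$ has at most two edges per transient hub. Together with Proposition 4, this bounds $|W_0|$.

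The balls of radius $2^{k+1}$ about the points of $X_k$ are disjoint, so
$$16^m|X_k|\le w_k\le|P_k|.\tag{4}$$
At most one lasting portal lies within $2^{k+5}$ of any point of $X_k$. Hence at least half of $P_k$ is transient, which gives the second bound.

Let $\nu_j$ be the number of near points of $N_j$. For $j\le k$, Proposition 5 gives
$$2^j\nu_j\le2^{k+9}|X_k|+4\sum_{l=j-2}^{k+6}\delta_l .\tag{5}$$
Take $j=k-2m$ and add the portals outside $S$:
$$2^{k-2m}w_k\le2^{k+9}|X_k|+4\sum_{l=k-2m-2}^{k+6}\delta_l+\sum_{i\in P_k\setminus S}p_i\ell_i .$$
By (4), the first term on the right is at most half the left side. Each $\delta_l$ and each $p_i\ell_i$ occurs in at most three bands. Summing gives the third bound, and (4) then gives the fourth. ∎

### 4.3. Splitting the Tour

Call a band $k$ a *step* if $X_k\ne\emptyset$. By Proposition 6 there are finitely many steps. For each one, choose a radius $r_k\in[6\cdot2^k,7\cdot2^k]$ and define the *zone*
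$$Z_k=\{i:d(i,X_k)\le r_k\}.$$
Every $i\in Z_k$ has $\ell_i\le8\cdot2^k$. By (3), its ancestors $i[j]$ with $j\le k$ are within $10\cdot2^k$ of $i$, and so are near. In particular, $i[k]$ is a hub.

A node *retires* at the smallest step $k$ at which it lies in $Z_k$ and is not a hub. This notion does not depend on the demand. A point of $N_k$ cannot retire at or before step $k$, and the depot never retires.

A *$k$-link* is a pair of nodes of $P_k$ that is not an edge of $W_0$. A *$k$-solution* is a multigraph of edges of $W_0$ and $k$-links that satisfies two conditions:

- All degrees are even.
- Every node of positive degree, and every node of $S$ that retires at step $k$, lies in a component containing a hub of band $k$.

The *cost* of a $k$-solution is its length plus a penalty $2\ell_i$ for each active node $i$ of degree zero that retires at step $k$. The doubled tree is always a $k$-solution. Let $g_k$ be the least cost of a $k$-solution whose links have only active ends.

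**Proposition 7.** *The residue class and the radii can be fixed so that the following holds. For every demand there is a connected multigraph $G^*$ of edges of $W_0$, with even degrees, that contains every active node that never retires. Moreover,*
$$E[d(G^*)]+\sum_kE[g_k]\le(1+O(\varepsilon))\,\mathrm{OPT}.$$

**Proof.** Choose the residue class uniformly, and then the radii uniformly and independently. Start with $G=\tau$ and process the steps in increasing order. We maintain that $G$ is connected and has even degrees, that all its nodes are active, and that it contains every active node not yet retired.

*One step.* At step $k$ write $\rho=2^k$. Let $I$ consist of the edges of $G$ that have both ends in $Z_k$ and length at most $\rho$. Let $J$ consist of the other edges. Let $Y$ be the set of nodes of $Z_k$ that meet an edge of $J$. Let $K_k$ be the union of $F_k$ and the tree paths from $y$ to $y[k]$, for $y\in Y$.

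If $uv\in I$, then $d(u[k],v[k])\le21\rho$, so $u[k]$ and $v[k]$ are connected in $F_k$. Hence the nodes of $Y$ in one component of $I$ lie in one component of $K_k$.

The graphs $I$ and $J$ have the same nodes of odd degree, and these all belong to $Y$. Each component of $I$, and therefore each component of $K_k$, contains an even number of them. Thus some subset of the edges of $K_k$ has exactly these odd nodes. Form $K'$ by taking that subset once and the other edges of $K_k$ twice. Both $I+K'$ and $J+K'$ then have even degrees.

In $I+K'$, every node of $G$ in $Z_k$ is connected to a hub. Indeed, its component in $I$ either meets $Y$ or is all of $G$, and $G$ contains the hubs. Every edge of $K'$ is also connected to a hub.

For a node $u$ of $G$, put $\bar u=u[k]$ if $u\in Z_k$, and $\bar u=u$ otherwise. For each edge $uv$ of $G$, the nodes $\bar u$ and $\bar v$ are connected in $J+K'$. So all the nodes $\bar u$ lie in one component. They include the hubs and the nodes of $G$ outside $Z_k$, and every edge of $J+K'$ belongs to that component.

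We set $I+K'$ aside and continue with $G=J+K'$. The invariant is preserved, and the total length grows by at most $4d(K_k)$.

*The cost of one step.* Condition on the demand, the residue class and the earlier radii. Put $\varphi_k(x)=\min(x^2/\rho,\rho)$. For a node $y$ of $G$, let $s_y$ be the maximum of $\ell_y$ and the lengths of the edges of $G$ at $y$.

If $s_y\ge\rho$ and $y\in Y$, the whole path from $y$ to $y[k]$ has length at most $10\rho=10\varphi_k(s_y)$.

If $s_y<\rho$ and $y\in Y$, some edge at $y$ leaves the zone, so $|d(y,X_k)-r_k|\le s_y$. This event has probability $O(s_y/\rho)$. The initial part of the path, up to the highest level $j$ with $2^j\le s_y$, has length at most $3s_y$. Its expected contribution is thus $O(\varphi_k(s_y))$.

Each remaining edge of such a path joins a near point $z=y[j]$ to its parent, where $j<k$ and $2^{j+1}>s_y$. Its length is at most $2^{j+1}$. By (3),
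$$|d(z,X_k)-r_k|\le2s_y+2^{j+1}\le6\cdot2^j.$$
For fixed $z$ and $j$ this has probability $O(2^{j-k})$. The edge occurs only once in $K_k$, however many paths use it.

Finally, $d(F_k)\le32\rho\nu_k$. The forest and these remaining edges together have expected length $O(\sum_{j\le k}2^{j-k}\,2^j\nu_j)$. Using (5), the conditional expectation of $d(K_k)$ is
$$O\Big(\sum_{e\in G}\varphi_k(d(e))+\sum_{y\in A}\varphi_k(\ell_y)+\sum_{l\le k+6}2^{l-k}\delta_l+2^k|X_k|\Big).\tag{6}$$

*The cost of all steps.* Let $\kappa=E[\sum_kd(K_k)]$, which is finite. Summed over all integers $k$, we have $\sum_k\varphi_k(x)=O(x)$ and $\sum_{k\ge l-6}2^{l-k}=O(1)$. Each integer is a band with probability $1/m$, independently of $A$ and $\tau$. Hence the edges of $\tau$, the terms $\ell_y$ and the terms $\delta_l$ contribute $O(\Lambda/m)$ in total to (6).

An edge added at step $k$ has length $x\le2^{k+5}$. Later steps are at least $k+m$, so it contributes $O(2^{-m}x)$ to all of them together. With Proposition 6,
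$$\kappa=O(\Lambda/m+4^{-m}\Lambda+2^{-m}\kappa).$$
Since $m$ is large, $\kappa=O(\Lambda/m)=O(\varepsilon\,\mathrm{OPT})$. Fix a residue class and radii for which the expectation over the demand is at most $\kappa$.

*Passing to permitted edges.* All added edges and all short edges lie in $W_0$. Replace every other edge of $\tau$ by its detour, in whichever multigraph it ended up. This preserves parities and connectivity, and multiplies lengths by at most $1+\varepsilon$.

Let $uv$ be such an edge, of band $k$. If neither of its portals is crowded, the detour lies in $W_0$. Otherwise one portal is within $4\cdot2^k$ of $X_k$, so both $u$ and $v$ lie in $Z_k$. The edge was too long to be set aside at an earlier step, so it was set aside at step $k$. Its portals are near and active, and they form an edge of $W_0$ or a $k$-link.

The multigraph set aside at step $k$ has thus become a $k$-solution with no penalties, whose links have active ends. The final $G$ has become the required $G^*$. Their expected total length is at most $(1+\varepsilon)(E[d(\tau)]+4\kappa)$. ∎

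### 4.4. Completing the Network

Fix a step $k$, and let $\xi$ be the vector of activity indicators. Among the $k$-solutions that attain $g_k(\xi)$ and whose links have active ends, take the lexicographically first. Let $M(\xi)$ be the set of links it uses. Let $\mathcal F$ be the family of all subsets of the sets $M(\xi)$.

**Proposition 8.** *At most $4^{|U|}$ members of $\mathcal F$ have a given set of ends $U$.*

**Proof.** For each such member $T$, choose a $\xi$ with $T\subseteq M(\xi)$. Write the corresponding optimal solution as $\widehat T+B$, where $\widehat T$ consists of all copies of the links of $T$. There are at most $2^{|U|}$ possible sets of odd nodes of $\widehat T$. Consider the members that share one such set. Number them $1,\dots,z$ by increasing length of $\widehat T$, with ties broken lexicographically. We show that $z\le2^{|U|}$.

Let $c_{\alpha\beta}$ be the number of components of $\widehat T_\alpha+B_\beta$ that meet $U$ and contain no hub. Then $c_{\beta\beta}=0$.

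For $\alpha<\beta$, compare $\widehat T_\alpha+B_\beta$ with $\widehat T_\beta+B_\beta$. They have the same degree parities, the same nodes of positive degree, the same ends of links, and the same components disjoint from $U$. If $c_{\alpha\beta}$ were zero, the first would be an admissible solution preceding the second. Hence $c_{\alpha\beta}\ge1$.

Define 0–1 vectors $u_\alpha$ and $v_\beta$, indexed by the subsets $U'\subseteq U$, as follows.

- $u_\alpha(U')=1$ if no edge of $\widehat T_\alpha$ joins $U'$ to $U\setminus U'$.
- $v_\beta(U')=1$ if no component of $B_\beta$ that meets $U'$ contains a hub or a node of $U\setminus U'$. Isolated nodes count as components.

Both entries equal 1 exactly when $U'$ is the intersection of $U$ with a union of components of $\widehat T_\alpha+B_\beta$ that contain no hub. Thus $u_\alpha\cdot v_\beta=2^{c_{\alpha\beta}}$. Modulo 2, these products form a triangular $z\times z$ matrix with ones on the diagonal. Its rank is $z$, and this is at most the dimension $2^{|U|}$. ∎

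**Theorem 1.** *For every metric, all independent demands with $p_i\ge p>0$, and every $\varepsilon\in(0,1)$, there is a network $W$ with*
$$|W|\le2^{O(1/\varepsilon^2)}\,\frac np\qquad\text{and}\qquad E[R^W_{TSP}]\le(1+\varepsilon)E[R_{TSP}].$$

**Proof.** Fix a step $k$. For a set $C$ of $k$-links, let $f^k_C(\xi)$ be the least cost of a $k$-solution whose links lie in $C$. Here the ends need not be active, so $\xi$ enters only through the penalties. Changing $\xi_i$ has no effect unless $i$ retires at step $k$. In that case it changes $f^k_C$ by at most $2\ell_i\le16\cdot2^k$.

Divide all costs by $16\cdot2^k$ and apply Proposition 3 with $P=P_k$ and $\eta=8^{-m}$. Property 1 is immediate. Property 3 holds with $b=16$ by Proposition 8, because $t$ links have at most $2t$ ends. Using $c_i^2\le c_i$, we obtain a set $C_k$ of $2^{O(m)}|P_k|/p$ links with
$$E[f^k_{C_k}]\le E[g_k]+8^{-m}\Big(16\cdot2^kw_k+2\sum_{i\text{ retiring at }k}p_i\ell_i\Big).$$

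Let $W=W_0\cup\bigcup_kC_k$. By Propositions 4 and 6, $|W|\le2^{O(m)}n/p$, and the error terms sum to $O(2^{-m}\Lambda)=O(\varepsilon\,\mathrm{OPT})$.

Given the demand, add to $G^*$ a solution attaining $f^k_{C_k}$ for every step $k$. For each penalized customer, also add two copies of the edge to its anchor; their length equals the penalty. All edges lie in $W$ and all degrees are even.

We check connectivity in decreasing order of the steps. The nodes of $S$ that never retire lie in $G^*$, together with the depot. The hubs of step $k$ belong to $S$ and retire later or never, so by induction they are connected to the depot. Therefore so are all edges of the $k$-solution and all nodes of $S$ that retire at step $k$. Thus all of $S$ is connected to the depot. Every other active customer lies in $G^*$, lies on the solution of its step, or is joined to its anchor.

An Euler tour now gives $R^W_{TSP}\le d(G^*)+\sum_kf^k_{C_k}$. By Proposition 7, the expectation is at most $(1+O(\varepsilon))\mathrm{OPT}$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

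## 5. THE CAPACITATED CASE

Put
$$\mathrm{Rad}=\frac2Q\sum_id(0,i)E[D_i].$$
We use two classical facts. First, in both versions of the problem,
$$E[R_{VRP}]\ge\max(\mathrm{Rad},E[R_{TSP}])\tag{7}$$
(Haimovich and Rinnooy Kan 1985; Bertsimas 1992, Proposition 2). Second, a tour of length $L$ through $A\cup\{0\}$ can be converted into split trips of total length at most $L+(2/Q)\sum_id(0,i)D_i$ (Altinkemer and Gavish 1990).

### 5.1. Fixed Capacity

**Theorem 2.** *For every metric, all independent demands in $\{0,\dots,Q\}$ with $p_i\ge p>0$, and every $\varepsilon\in(0,1)$, there is a network $W$ with*
$$|W|\le2^{O(1/\varepsilon)}Q^{12}\,\frac np\qquad\text{and}\qquad E[R^W_{VRP}]\le(1+\varepsilon)E[R_{VRP}].$$
*This holds in both the split and the unsplit version.*

**Proof.** *Rings.* Let $L=4/\varepsilon$ and choose $x$ uniformly in $[0,L)$. Group the customers into *rings* by the value of $\lfloor(x+\ln d(0,i))/L\rfloor$.

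Consider a leg $ij$ between customers in an optimal routing, with $d(0,i)\le d(0,j)$. Its ends lie in different rings with probability at most
$$\frac1L\ln\frac{d(0,j)}{d(0,i)}\le\frac{d(i,j)}{L\,d(0,i)}.$$
If they do, send the vehicle through the depot, at an extra cost of at most $2d(0,i)$. Hence, for some fixed $x$, serving each ring separately and optimally has expected length at most $(1+\varepsilon/2)E[R_{VRP}]$.

*Links.* Fix a ring $P$. Give each customer $i\in P$ the *arrival ports* $(i,u,l)^-$ and the *departure ports* $(i,u,l')^+$, where $1\le u\le Q$, $0\le l<Q$ and $0<l'\le Q$. Here $u$ numbers the stops at $i$, and $l$ and $l'$ are loads. There are $2Q^2$ ports per customer. The links are:

- the pairs $\{(i,u,l)^+,(j,v,l)^-\}$ with $i\ne j$, which have ends $i,j$ and length $d(i,j)$;
- the singletons $\{(i,u,0)^-\}$ and $\{(i,u,l)^+\}$, which have end $i$ and length $d(0,i)$.

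A *plan* is a set of disjoint links with the following property. At each customer $i$, the ports covered are exactly $(i,u,l_u)^-$ and $(i,u,l'_u)^+$ for $u=1,\dots,s_i$, where $l_u<l'_u$ and $\sum_u(l'_u-l_u)=D_i$. In the unsplit version we also require $s_i\le1$.

Loads increase strictly, so the links of a plan chain together into feasible trips. Conversely, a routing gives a plan of no greater length once idle stops are omitted and consecutive stops at one customer are merged.

Let $M(D)$ be the lexicographically first shortest plan, and let $g(D)$ be its length. All its ends are active. Whether a set of disjoint links is a plan depends only on the ports it covers. Therefore each $T\subseteq M(D)$ comes first, by length and then lexicographically, among the sets of disjoint links covering the same ports. So $T$ is determined by its ports.

A set of $t$ links with given ends covers at most $2t$ out of at most $4Q^2t$ ports. There are at most $(6Q^2)^{2t}$ such sets of ports. Property 3 of Proposition 3 thus holds with $b=36Q^4$.

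*Selection.* For a set $C$ of links, form the network consisting of all depot edges and all customer pairs that underlie links of $C$. Let $f_C(D)$ be the optimal cost of serving the ring in this network. Property 1 is clear.

If $D_i$ changes, we can cancel all service at $i$ and add one direct trip. Hence $f_C$ changes by at most $2\rho$, where $\rho=\max_{i\in P}d(0,i)$.

Divide costs by $2\rho$ and apply Proposition 3 with $\xi=D$ and $\eta=\varepsilon\exp(-L)/(4Q)$. We obtain a set $C$ of $2^{O(1/\varepsilon)}Q^{12}|P|/p$ links with
$$E[f_C]-E[g]\le4\rho\eta\sum_{i\in P}p_i\le\frac{\varepsilon}{Q}\sum_{i\in P}p_i\,d(0,i).$$
Since $p_i\le E[D_i]$, these errors sum over the rings to at most $(\varepsilon/2)\mathrm{Rad}$. Let $W$ be the union of the networks of all the rings, and apply (7). ∎

### 5.2. Arbitrary Capacity

**Corollary.** *Under the assumptions of Theorem 2, in the split version, there is a network $W$ with at most $2^{O(1/\varepsilon^2)}n/p$ edges, whatever the value of $Q$, such that*
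$$\frac{E[R^W_{VRP}]}{E[R_{VRP}]}\le1+\varepsilon+\frac{\min(\mathrm{Rad},E[R_{TSP}])}{\max(\mathrm{Rad},E[R_{TSP}])}.$$

**Proof.** Add all depot edges to the network of Theorem 1. Converting its optimal tour into trips, in the shortest path metric of the network, gives $E[R^W_{VRP}]\le(1+\varepsilon)E[R_{TSP}]+\mathrm{Rad}$. Now use (7). ∎

## 6. CONCLUDING REMARKS

For independent demands, and for unlimited or fixed capacity, an a priori commitment of size $O(n/p)$ comes within any fixed factor $1+\varepsilon$ of re-optimization in every metric. By Proposition 1, in the uncapacitated case this size is optimal in $n$ and $p$, and the network cannot be replaced by a sequence.

The results have limitations. Our proofs use optimal solutions for all demand patterns and do not give an efficient construction. Strategy **c** also leaves an optimization problem to be solved each day, which Strategy **b** does not. The constants are large, and we do not know whether their dependence on $1/\varepsilon$ can be made polynomial.

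Finally, suppose that $Q$ grows while the radial and touring costs stay comparable. In that regime we have not obtained the factor $1+\varepsilon$ with a number of edges independent of $Q$. It corresponds to the case $Q=\Theta(\sqrt n)$ that Bertsimas left aside in the plane, and it is the natural next question for a priori networks.
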